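# How many consistent liars does it take? From lone agents to crowds under bounded confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study consensus control of the continuous-time Hegselmann–Krause model, with the sharp bounded confidence kernel of radius $R$, by liars who each show one fixed opinion to everybody. The liars must bring $N$ truth-tellers to a prescribed interior opinion from every initial state. We determine how many liars this takes as $R\to0$. On an interval the number is of order $R^{-2}$ for every $N$, and we find the constant to within a factor of two. In a square with the Euclidean distance it is of order $R^{-2}\log(1/R)$ for each fixed $N$, but of order $R^{-3}$ once $N$ exceeds a fixed power of $1/R$. The last lower bound holds because a large population can resist by forming a stationary ring of opinions.

## 1 Introduction

Under bounded confidence, people listen only to opinions within a distance $R$ of their own. Glendinning, Gomes and Wolfram [1] showed that a single liar can nevertheless steer such a population to a goal opinion. Their liar tells each agent a different lie and revises it at every time-step. Since this behaviour is socially risky, they introduce penalties for inconsistency between listeners and for inconsistency in time [1, Sections 3.3 and 3.4]. They close by asking how many liars are needed, for a given $R$, if each must show the same opinion to the whole population.

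We answer this question when both kinds of consistency are enforced exactly. Each liar announces one opinion and never changes it, and the announcements must work for every initial state. The least number of liars has the following order as $R\to0$, for a fixed interior goal and an absolute constant $C$.

| Opinion space | Number $N$ of truth-tellers | Liars needed | Theorems |
|---|---|---|---|
| $[-1,1]$ | any | $R^{-2}$ | 4.1 |
| $[-1,1]^2$ | fixed | $R^{-2}\log(1/R)$ | 5.1, 5.5 |
| $[-1,1]^2$ | $N\ge R^{-C}$ | $R^{-3}$ | 5.4, 6.4 |

On the line, which is the setting of [1], about $1/R$ liars suffice for everybody to hear one of them. Persuading everybody takes the square of this number. In the plane a second effect appears: interaction between the truth-tellers raises the exponent.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat the line and the plane. Section 6 contains the main argument, the lower bound for large planar populations, and Section 7 lists what remains open.

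## 2 Consensus control under bounded confidence

One approach to control uses agents who move. In the discrete-time Hegselmann–Krause (HK) model [2], one strategic agent who chooses a new public opinion at each step can produce consensus from any state [3, 4]. This is why we pose the counting question for liars who are also consistent in time.

A second approach uses fixed signals, known as radicals or closed-minded agents. Hegselmann and Krause [5] simulate a constant signal, and Mirtabatabaei, Jia and Bullo [6] study the range of opinions that an exogenous input attracts. Distributed radicals in a noisy mean-field model are analysed in [7]. Chazelle and Wang [8] prove that discrete-time systems with closed-minded agents converge. Closest in aim is the work of Yang, Dimarogonas and Hu [9], who give sufficient conditions on an external influence for consensus from every initial state. We know of no earlier determination of the number of fixed signals required.

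Several ingredients of our proofs have precedents. The energy in Section 3 is the usual HK Lyapunov function [10]. Its part due to the liars is an Epanechnikov density estimate, and the ascent in Proposition 3.2 is a variant of mean shift that changes one point at a time; compare [11]. Heavy clusters joined by a light one appear in [4], and stationary rings of clusters occur when the opinion space is a circle [12]. The shortening of polygons in Section 6 is in the spirit of Birkhoff's method for closed geodesics [13].

## 3 Microscopic model of consistent liars

Let $d\in\{1,2\}$ and fix a goal $x_*\in(-1,1)^d$. A *placement* is a list $y_1,\dots,y_K\in[-1,1]^d$ of apparent opinions, with repetitions allowed. The $N$ truth-tellers evolve by
$$
\dot x_i=\frac1{N+K}\Big(\sum_{k=1}^KP(x_i,y_k)(y_k-x_i)+\sum_{j=1}^NP(x_i,x_j)(x_j-x_i)\Big),\tag{1}
$$
where $P(x,y)=1$ if the Euclidean distance $|x-y|$ is less than $R$, and $P(x,y)=0$ otherwise. A solution is an absolutely continuous curve satisfying (1) almost everywhere. Solutions exist for all initial data in the opinion space and remain there (see the Appendix).

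A placement is *persuasive for $N$* if every such solution has $x_i(t)\to x_*$ for all $i$. We write $K_d(N,R)$ for the least size of a persuasive placement.

### 3.1 Rescaling and energy

We move $x_*$ to the origin, take $R$ as the unit of length and absorb the prefactor into time. With $L=1/R$, the opinion space becomes an interval or square $\Omega$ of side $2L$. Throughout, $R$ is sufficiently small depending only on $x_*$; in particular $\Omega\supset[-5,5]^d$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A point $x$ *hears* the liars in $S(x)=\{k:|y_k-x|<1\}$. Put $q(z)=(1-|z|^2)/2$ and, for any set $S$ of liars,
$$
U_S(x)=\sum_{k\in S}q(x-y_k),\qquad F_S(x)=\nabla U_S(x)=\sum_{k\in S}(y_k-x).
$$
The liars' *potential* is $U(x)=\max_SU_S(x)=U_{S(x)}(x)$ and their *pull* is $F(x)=F_{S(x)}(x)$. The dynamics become
$$
\dot x_i=F(x_i)+\sum_{j:\,|x_j-x_i|<1}(x_j-x_i),\tag{2}
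$$
with energy
$$
E=\sum_iU(x_i)+\sum_{i<j}q(x_i-x_j)_+ .
$$
For a set $\Gamma$ of agent–liar and agent–agent pairs, let $E_\Gamma$ be the sum of $q$ over those pairs. Then $E=\max_\Gamma E_\Gamma$. The set of pairs at distance less than $1$ attains the maximum, and for this set the right-hand side of (2) is $\nabla E_\Gamma$.

Two facts will be used often. Projection onto $\Omega$ fixes the liars and increases no distance. Also, an agent at which some coordinate has the largest absolute value is not pulled outward in that coordinate by the other truth-tellers.

**Proposition 3.1.**

1. If the norm of the right-hand side of (2) is bounded away from zero on $\Omega^N$ outside each neighbourhood of the origin, then the placement is persuasive for $N$.
2. If the placement is persuasive for some $N$, then $F$ has no zero in $\Omega\setminus\{0\}$ and every point of $\Omega$ hears a liar.

**Proof:** Along a solution, $\frac{d}{dt}E=|\dot x|^2$ almost everywhere. As $E$ is bounded, the solution spends finite time outside any neighbourhood of the origin. Its speed is bounded, so it converges to the origin.

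For the second part, $N$ agents at a zero of $F$ are stationary, so only the origin can be a zero. A point that hears no liar is a zero, so only the origin remains to be checked. A maximiser $x$ of $U$ has $U(x)>0$ and also maximises $U_{S(x)}$. It is therefore a zero of $F$ and a mean of liars, so it is the origin. ∎

### 3.2 A lone truth-teller

The pull jumps by a unit vector whenever a liar enters or leaves an agent's range. These jumps act as friction, and the potential must rise at a fixed rate to overcome them.

**Proposition 3.2.** Suppose the placement is persuasive for some $N$. From every liar there is a polygonal path $\gamma$ to the origin, parametrised by arc length, with $U(\gamma(s))\ge(1+s)/2$.

**Proof:** We maintain a non-empty set $S$ of liars and its mean $x$. We start with the given liar alone, so that $U_S(x)=1/2$.

If $S\ne S(x)$, pick a liar in the symmetric difference, at distance $r$ from $x$, and add or remove it to obtain $S'$. The only member of a singleton is never removed, since it is at the mean. Put $n'=|S'|$. The new mean $x'$ has $|x'-x|=r/n'$, and
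$$
U_{S'}(x')-U_S(x)=\frac{|1-r^2|}2+\frac{r^2}{2n'}\ge\frac{\max(1,r)}{2n'}\ge\frac{|x'-x|}2 .
$$
Moreover $U_{S'}(x)\ge U_S(x)$, the function $U_{S'}$ is concave, and $U\ge U_{S'}$. Hence $U(z)\ge U_S(x)+|z-x|/2$ on the segment from $x$ to $x'$.

The value $U_S(x)$ increases strictly, so the process stops. It stops at a zero of $F$, which is the origin. The segments form the required path. ∎

## 4 Opinions on the line

**Theorem 4.1.** Fix $x_*\in(-1,1)$. As $R\to0$, uniformly in $N\ge1$,
$$
\frac34\Big(\frac{1+x_*^2}{R^2}-1\Big)\le K_1(N,R)\le\Big(\frac32+o(1)\Big)\frac{1+x_*^2}{R^2}.
$$

**Proof:** Write $\Omega=[-\alpha,\beta]$, so that $\alpha^2+\beta^2=2(1+x_*^2)L^2$. A persuasive placement has a liar to the left of $-\alpha+1$. Proposition 3.2 gives $U(x)\ge(x+\alpha)/2$ on $[-\alpha+1,0]$, and similarly on the right. Thus
$$
\tfrac23K=\int_{\mathbb R}U\ge\tfrac14(\alpha^2+\beta^2-2),
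$$
which is the lower bound.

For the upper bound, fix $a>3/4$ and consider liars at $\sqrt{k/a}$, $k\ge0$. The number in $[0,t]$ is $M(t)=at^2+\frac12+\psi(at^2)$, where $\psi(u)=\frac12-(u-\lfloor u\rfloor)$. For $t\ge2$, integration by parts shows that their pull is
$$
M((t+1)^-)+M(t-1)-\int_{t-1}^{t+1}M\ \ge\ \frac{4a}3-1-\int_{t-1}^{t+1}\psi(as^2)\,ds .
$$
The last integral is $O(1/t)$, because $\psi$ has a bounded primitive. So the pull is at least some $\eta>0$ for $t\ge t_0(a)$.

Translate $t_0$ to $-\alpha$ and keep the liars in $[-\alpha,-2]$. The pull on $[-\alpha,-3]$ is still at least $\eta$, since the discarded liars heard there lay to the left. Treat $[2,\beta]$ in the same way. This uses $(a+o(1))(\alpha^2+\beta^2)$ liars, and each point hears $O(L)$ of them.

Now add $10^{4-|j|}w$ liars at $2j/3$ for each $|j|\le4$. If a point $x\ge1/3$ hears any of these groups, the heaviest one it hears is at least $1/3$ to its left. The others it hears weigh at most $1/9$ as much in total. The groups therefore pull $x$ to the left by at least $2w/9$, and this applies to every $x\in[1/3,3]$. For $|x|<1/3$ only the three central groups are heard, so $F(x)=-nx$ for some $n\ge1$.

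With a suitable $w=O(L)$, the total pull points to the origin and is bounded away from zero outside each neighbourhood of it. Considering the agent furthest from the origin, Proposition 3.1 shows that the placement is persuasive for every $N$. Finally let $a\downarrow3/4$. ∎

## 5 Opinions in the plane

In the plane, the paths of Proposition 3.2 can merge like streams into rivers, so the potential need not be large everywhere. Each length scale still has a cost.

**Theorem 5.1.** For every $N\ge1$ and all small $R$, $K_2(N,R)\ge cR^{-2}\log(1/R)$.

**Proof:** Let $n(x)$ count the liars within distance $2$ of $x$, so that $\int n=4\pi K$. If $|x-z|\le1$ then $n(x)\ge2U(z)$.

For $1\le\ell\le L/20$, choose $c(L/\ell)^2$ disjoint discs of radius $4\ell$ in $\Omega$ that avoid the origin. In each, take a liar $y$ heard by the centre. Its path has a piece crossing the annulus $\ell\le|z-y|\le2\ell$, and $U\ge\ell/2$ on this piece. The unit neighbourhood of the piece lies in the disc, has area at least $\ell$, and has $n\ge\ell$. So $\{n\ge\ell\}$ has area at least $cL^2/\ell$. Integrating over $\ell$ gives the result. ∎

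### 5.1 Rows of liars

Take an axis-parallel line, and let $t$ be the coordinate that varies along it. The *row* of density $\rho>0$ consists of the points of the line in $\Omega$ at which $\int_0^t\rho$ is an integer. We allow two points to be omitted. The number of points on any segment in $\Omega$ then differs from the integral of $\rho$ by at most $3$.

**Proposition 5.2.** Let $x\in\Omega$ have coordinate $t$ with $|t|\ge1/4$, and distance $\sqrt{1-h^2}$ from the line, where $0<h\le1$. If $\rho(s)+300|s|$ is constant on $(t-1,t+1)$, the row pulls this coordinate towards $0$ by at least $50h^3-6$.

**Proof:** Take $t>0$. Continuing the row beyond $\Omega$ can only lower this pull. The pull then equals
$$
\int_0^h\big[\#(t-h,t-r)-\#(t+r,t+h)\big]\,dr,
$$
where $\#$ counts points of the row. Replacing counts by integrals changes this by at most $6$ and gives
$$
\int_0^hr\big(\rho(t-r)-\rho(t+r)\big)\,dr=600\int_0^hr\min(r,t)\,dr\ge50h^3.\qquad∎
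$$

The next statement deals with the neighbourhood $Q=[-\frac14,\frac14]^2$ of the goal.

**Proposition 5.3.** Suppose the disc $|y|<2$ contains $m$ liars, placed symmetrically under $y\mapsto-y$, and that none has $\big||y|-1\big|<\delta$, where $0<\delta\le1$. Add $\lceil2m/\delta\rceil+1$ liars at the origin. Then at each $x\in Q$, a coordinate of largest absolute value is pulled towards $0$ by at least $|x|_\infty$.

**Proof:** If $|x|<\delta$, then $x$ hears the same liars as the origin, so the original pull is $-nx$ with $n\le m$. Otherwise the original pull has norm at most $m$. In both cases its norm is at most $m|x|/\delta\le2m|x|_\infty/\delta$. ∎

In both constructions below, the only rows with liars near the unit circle lie at distance $0$ or $2/3$ from the origin and have density $O(L)$. Omitting at most two symmetric points from each achieves $\delta=c/L$.

### 5.2 A placement for every population size

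**Theorem 5.4.** For all small $R$, some placement of at most $CR^{-3}$ liars in the square is persuasive for every $N$.

**Proof:** Put a horizontal row of density $300(3L-|t|)$ at each height in $\frac23\mathbb Z$ that meets $\Omega$. A point of $\Omega$ hears at most three rows, and one of them has $h\ge\sqrt5/3$. If its first coordinate has absolute value at least $1/4$, that coordinate is pulled inward by at least $50(\sqrt5/3)^3-18>1$.

Add $\lceil CL\rceil$ copies of the row of the same density on the vertical axis. They only help in the first coordinate. The horizontal rows have total pull $O(L)$, so for large $C$ the second coordinate is pulled inward by at least $1$ wherever $|x^{(1)}|\le1/4\le|x^{(2)}|$.

Finally apply Proposition 5.3 with $m=O(L^2)$. The new liars pull both coordinates inward, and the total number is $O(L^3)$.

If some agent has $|x^{(1)}|\ge1/4$, the agent extreme in that coordinate has speed at least $1$. Failing this, the same holds for the second coordinate. Otherwise all agents lie in $Q$, and one has speed at least $\max_i|x_i|_\infty$. Proposition 3.1 applies. ∎

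### 5.3 A placement for a small population

**Theorem 5.5.** For every $N\ge1$ and all small $R$, $K_2(N,R)\le CNR^{-2}\log(1/R)$.

**Proof:** We build a hierarchy of channels, each draining into a stronger one.

*Channels.* A channel of integer strength $w$ has an axis-parallel *axis*, at distance at least $4$ from the parallel sides of $\Omega$, and a density with $300w\le\rho\le900w$. Put $B=10^5$. For $|j|\le5$, the line at signed distance $2j/3$ from the axis carries $B^{6-|j|}$ copies of the row of density $\rho$. The two lines with $|j|=6$ carry $w$ liars at each point of $\Omega$ with $t\in\frac12\mathbb Z$.

A point of $\Omega$ hears at most $2000wB^{6-|j|}$ liars on line $j$. It hears at least $wB^{6-|j|}$ if it is within $5/6$ of that line. Let $z$ denote its distance from the axis. We claim the following.

* (a) The channel is heard if $z\le4$ and is not heard if $z\ge5$. Its pull is at most $Cw$.
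* (b) If the channel is heard and $z\ge1/6$, it pulls towards the axis by at least $w/10$.
* (c) If $z<1/6$, and $t$ and $\rho$ are as in Proposition 5.2, it pulls towards $t=0$ by at least $1$.

Claim (a) is immediate. For (b) with $z\le4+5/6$, choose $j\ge0$ with $z-2j/3\in[1/6,5/6]$, counting positive $j$ on the side of the point. Lines of smaller index also pull inward, so the inward pull is at least
$$
wB^{6-j}\Big(\frac16-\frac{2000}{B-1}\Big)\ge\frac w{10}.
$$
For larger $z$ only the outermost line is heard, and its liars come in groups of $w$. For (c), only the lines $|j|\le1$ are heard. Each copy of the central row contributes at least $40$, and each of the fewer copies of its neighbours at least $-6$.

*The hierarchy.* Fix a large integer $\Lambda$, and let $\bar r$ be least with $\Lambda^{\bar r-1}>2L$. Channels of rank $r=0,\dots,\bar r$ have strength $w_r=\Lambda^{r+1}$.

Ranks $0$ and $1$ are horizontal and alternate. Their axes are equally spaced, between $5$ and $8$ apart, with the first and last at distance $4$ from the boundary. For $r\ge2$ the axes lie at all admissible multiples of $\Lambda^{r-1}$, and are vertical for even $r$ and horizontal for odd $r$. By (a), every point of $\Omega$ hears some channel, and at most one of each rank. Rank $\bar r$ consists of one channel through the origin.

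The *outlets* of a channel of rank $r<\bar r$ are its crossings with the axes of rank $\max(r+1,2)$; these include $t=0$. The top channel has the single outlet $t=0$. Let $o(t)$ be the outlet between $0$ and $t$ nearest to $t$, and take
$$
\rho(t)=300\big(3w_r-|t-o(t)|\big).
$$
This is an allowed density, since $|t-o(t)|\le2w_r$ within distance $1$ of $\Omega$.

Now delete every liar at distance less than $2$ from an axis of higher rank than its own. Only the top channel remains in the disc $|y|<2$, and we apply Proposition 5.3 with $m=O(L)$. This last step and each rank use $O(L^2)$ liars, so the total is $O(L^2\log L)$.

*The pull.* Let $x\in\Omega\setminus Q$, and let $r$ be the highest rank that $x$ heard before the deletions. Then $x$ is more than $4$ from every higher axis, so no liar of rank $r$ that it heard was deleted.

If $x$ is at least $1/6$ from the axis of this channel, then (a) and (b) give
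$$
|F(x)|\ge w_r/10-C\sum_{r'<r}w_{r'}\ge1
$$
for large $\Lambda$. Otherwise $x$ hears no liar of lower rank. It is also more than $4$ from every outlet if $r<\bar r$, and has $|t|>1/4$ if $r=\bar r$. So (c) gives $|F(x)|\ge1$. The liars added at the origin are heard only when $r=\bar r$, and they reinforce both estimates.

Finally, repeat every liar $N$ times. An agent outside $Q$ feels a pull of at least $N$ from the liars and at most $N-1$ from its peers, so has speed at least $1$. If all agents lie in $Q$, Proposition 5.3 applies. Proposition 3.1 completes the proof. ∎

## 6 The effect of a large population

We now show that Theorem 5.4 has the right order for large $N$. Imagine an elastic band stretched around $\Omega$, with tension of order $b$. It stores energy of order $bL$. To contract, it must overcome the friction of Section 3.2 wherever $U\le b$, which costs a constant per unit area. If $b$ is a small multiple of $L$ and $U\le b$ on most of $\Omega$, the band must get stuck.

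We first prove this for an auxiliary model of polygons, and then build the stuck band out of truth-tellers. Until Theorem 6.4, we assume that $d=2$, that $K\le L^3$ and that every point of $\Omega$ hears a liar.

### 6.1 Elastic polygons

Let $1\le b\le L$ and define
$$
g(u)=\begin{cases}\sqrt{b/(1+u_+)},&u\le b,\\ \sqrt b\,(1+b)(1+u)^{-3/2},&u>b,\end{cases}\qquad G(u)=\int_u^\infty g .
$$
The function $G$ is positive, convex and strictly decreasing, with $G(0)\le6b$. We also have $|g'|\le\frac32g/(1+u_+)$ almost everywhere, and $L^{-5}\le g(u)\le\sqrt b$ for $u\le K/2$. For $u\le b$ we have $g(u)\ge1/2$.

A *web* is a finite collection of closed polygons with vertices $x_i\in\Omega$ and edges of length at most $4$. Crossings and degenerate polygons are allowed. Each vertex carries a *label* $S_i$, which is a non-empty set of liars. With $D=7/2$, $J=10^4$ and $A=10^8$, the cost of the web is
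$$
\mathcal C=Ab\sum_{\text{edges }e}\big(|e|^2+D^2\big)+\sum_iG\big(U_{S_i}(x_i)\big).
$$
For fixed labels and adjacencies, this is a differentiable, strictly convex and coercive function of the positions. By projection, its minimiser has all vertices in $\Omega$.

A web is *taut* if it has the following three properties.

* (T1) Every polygon has more than $3J$ edges.
* (T2) For any $J$ consecutive edge vectors there is a unit vector $\tau$ with $\sum_j|e_j-D\tau|^2<1/100$.
* (T3) Two vertices not joined by a path of at most $J$ edges are more than $10$ apart.

In particular, the edges of a taut web have lengths between $3.4$ and $3.6$.

**Proposition 6.1.** A web that is not taut can be altered inside a disc of radius $20J$ so that its cost falls by at least $1$.

**Proof:** Two points at distance $\rho$ can be joined by a straight path of $j=\max(1,\lceil\rho/D\rceil)$ equal edges. For this path,
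$$
\sum\big(|e|^2+D^2\big)=2D\rho+(jD-\rho)^2/j\le2D\rho+D^2/j.\tag{3}
$$
A new vertex $x$ receives the label $S(x)$ and costs at most $6b$. We will create at most $2J$ vertices. Since $A/200-12J\ge1$, it suffices to lower the edge sum by $1/200$.

If (T1) fails, delete the short polygon.

Suppose (T1) holds and (T2) fails on a path whose ends are $\rho$ apart. Its edge sum is
$$
2D\rho+\min_\tau\sum_j|e_j-D\tau|^2\ge2D\rho+1/100 .
$$
Straighten the path. If $j\ge2500$, then (3) saves more than $1/200$. If $j<2500$, the sum falls from at least $JD^2$ to at most $5001D^2$.

Suppose only (T3) fails. Remove the two disjoint paths of $J$ edges centred at the offending vertices. Their edge sum exceeds $47J$. Their four ends lie in a disc of radius $r=1.8J+5$, so the six squared distances between the ends sum to at most $16r^2$. One of the three pairings of the ends therefore has total length at most $\sqrt{32/3}\,r<5.9J$. Reconnect along this pairing. By (3), the new edge sum is below $42J$. ∎

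Put $\delta=L^{-13}$. For a vertex $i$ and a liar $k$, let $\sigma=1$ if $k\notin S_i$ and $\sigma=-1$ if $k\in S_i$. Call $k$ *misplaced* at $i$ if $\sigma q(x_i-y_k)\ge-\delta$. The next statement is the friction estimate for webs.

**Proposition 6.2.** Suppose a web is taut, its positions minimise the cost, and every liar in a label is within distance $2$ of the labelled vertex. Let $k$ be misplaced at $i$. We can lower the cost by at least $L^{-18}$ by the following *toggle*: switch the membership of $k$ in $S_i$, move $x_i$ by at most $1/10$ in $\Omega$, and reset the label to $S(x_i)$ if it is empty. If $U(x_i)\le b$, the cost falls by at least $c/|S_i|$. Here $U(x_i)$ and $|S_i|$ are taken before the toggle.

**Proof:** Write $x=x_i$, $y=y_k$ and $S=S_i$, and let $S'$ be the switched label. Put
$$
n=|S|,\quad u=U_S(x),\quad f=F_S(x),\quad a=g(u),\quad v=1+u_+ .
$$
Then $|f|\le2n$ and $v\le2n$. If $x_\pm$ are the neighbouring vertices, minimality gives
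$$
af=2Ab\,(2x-x_--x_+),\tag{4}
$$
so $a|f|\le Ab$ by (T2).

Take $8\delta\le s\le1/(10n)$ and $z=\sigma s(y-x)/|y-x|$, with an arbitrary direction if $y=x$. We have
$$
\sigma q(x-y)+s|y-x|\ge3s/8 .
$$
This is clear if $|y-x|\ge1/2$, and otherwise $q(x-y)>3/8$ and $\sigma=1$. Therefore
$$
U_{S'}(x+z)=u+f\cdot z+\sigma q(x-y)+s|y-x|-\tfrac12|S'|s^2\ge u+f\cdot z+s/4 .
$$
Since $|f\cdot z+s/4|\le1/4$, we have $|g'|\le Ca/v$ over this increment. By (4), moving $x$ to $x+z$ changes the edge cost by $af\cdot z+2Abs^2$. Taylor's theorem now shows that the total cost falls by at least
$$
\frac{as}4-Cs^2\Big(b+\frac{a(|f|+1)^2}v\Big).\tag{5}
$$

If $u\le b$, then $a\ge1/2$ and $b=a^2v\le2a^2n$. Also $a|f|^2/v\le2Abn/v=2Aa^2n$. The bracket in (5) is thus at most $Ca^2n$. Taking $s=c/(an)$ with $c$ small, which is in the allowed range, gives a gain of at least $c/n$.

If $u>b$, then $L^{-5}\le a\le1$ and the bracket is at most $CL^6$. Taking $s=L^{-12}$ gives a gain of at least $L^{-18}$.

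Neither projecting $x+z$ onto $\Omega$ nor resetting an empty label increases the cost. ∎

### 6.2 The band gets stuck

**Proposition 6.3.** If $K\le cL^3$, there is a polygon $x_1,\dots,x_m$ in $\Omega$ satisfying (T1)–(T3), with $m\le CL$, and there are weights $L^{-7}\le\mu_i\le1/100$, such that for all $i,k$,
$$
\mu_iF(x_i)+x_{i+1}+x_{i-1}-2x_i=0,\qquad\big||x_i-y_k|-1\big|\ge L^{-14}.\tag{6}
$$

**Proof:** Start with a polygon of $O(L)$ edges tracing $\partial\Omega$, labelled by $S(x_i)$. Its cost is at most $CbL$. Repeatedly apply the first of the following steps that is available.

1. *Repair.* If the web is not taut, apply Proposition 6.1.
2. *Refresh.* If some liar in $S_i$ is at distance at least $2$ from $x_i$, replace $S_i$ by $S(x_i)$.
3. *Relax.* If the positions do not minimise the cost, move them linearly towards the minimiser. Stop on arrival, or as soon as step 1 or 2 is available.
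4. *Toggle* a misplaced liar, using Proposition 6.2 and moving the vertex along a segment.

Edges never exceed length $4$, and the liars in a label stay within distance $3$ of the vertex. Relaxing does not increase the cost, by convexity. A refresh raises $U_{S_i}(x_i)$ by at least $3/2$, so it gains at least $\frac32g(U(x_i))$. This is always at least $L^{-5}$, and is at least $3/4$ if $U(x_i)\le b$. Steps 1, 2 and 4 each gain a fixed amount, and step 3 is never applied twice in succession. So the process stops.

Suppose that it stops with the empty web. Choose at least $L^2/200$ discs of radius $10$ in the interior of $\Omega$, with centres at least $22$ apart. Call a disc *low* if $U\le b$ throughout it. Any other disc has more than $2b$ liars at distance less than $11$ from its centre, so there are at most $K/(2b)$ such discs.

We claim that each low disc accounts for a gain of at least $c$. The disc of a repair meets at most $C$ of our discs, and these share its gain. Consider a low disc met by no repair. The total winding number of the web about its centre, taken modulo $2$, changes from $1$ to $0$ during the process. Repairs do not change it, so at some moment an edge passes through the centre. One end of that edge is then within $2$ of the centre.

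This vertex was created outside the disc and moves continuously. Hence there are two moments, neither during a toggle, at which its positions are more than $6$ apart and between which it stays in the disc. Its labels at these moments are disjoint. If it is refreshed between them, we gain $3/4$. If not, and the first label has $n$ elements, it is toggled at least $n$ times. Its label has at most $2n$ elements before each of the first $n$ toggles, so these gain at least $n\cdot c/(2n)$. The discs are disjoint, so no refresh or toggle is counted twice. This proves the claim.

The total gain is at most the initial cost. Therefore
$$
\frac{L^2}{200}\le C_1bL+\frac K{2b}
$$
for an absolute constant $C_1\ge1$. With $b=L/(400C_1)$, this is impossible when $K\le cL^3$ and $c$ is small.

The process thus stops with a non-empty taut web, at minimum cost and with no misplaced liar. It has $S_i=S(x_i)$ and $|q(x_i-y_k)|>\delta$ for all $i,k$. Take one of its polygons and put $\mu_i=g(U(x_i))/(2Ab)$. Then (6) follows from (4), and the bounds on $\mu_i$ follow from those on $g$. Each edge costs at least $AbD^2$, so $m\le CL$. ∎

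### 6.3 Stationary solutions

The vertices of this polygon are too far apart to hear one another, and their weights may differ greatly. We will join them by lighter clusters and by small groups of go-betweens.

**Theorem 6.4.** There are absolute constants $c,C>0$ such that, for each $x_*\in(-1,1)^2$, all sufficiently small $R$ and every $N\ge R^{-C}$,
$$
K_2(N,R)\ge cR^{-3}.
$$

**Proof:** Suppose that a placement of $K\le cL^3$ liars is persuasive for $N$. Every point of $\Omega$ hears a liar, so Proposition 6.3 applies. We construct a stationary state that is not a consensus.

*Step 1: general position.* Keep the sets $S_i=S(x_i)$ fixed and give edge $i$ a stiffness $\kappa_i\in[1,1+L^{-30}]$. Let $x(\kappa)$ solve
$$
\mu_iF_{S_i}(x_i)+\kappa_i(x_{i+1}-x_i)+\kappa_{i-1}(x_{i-1}-x_i)=0 .
$$
The matrix $H$ of this linear system is $\operatorname{diag}(\mu_i|S_i|)$ plus a weighted Laplacian of the cycle. Its least eigenvalue is at least $L^{-7}$, so $x(\kappa)$ is within $L^{-20}$ of the original polygon. It minimises the associated convex quadratic, and so lies in $\Omega$ by projection. Let $p_i,p_i'$ be the points of edge $i$ at distance $1$ from its two ends.

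Writing $\mathbf 1_i$ for the standard basis of $\mathbb R^m$, we have
$$
\partial x_j/\partial\kappa_i=h_j(x_{i+1}-x_i),\qquad h=H^{-1}(\mathbf 1_i-\mathbf 1_{i+1}).
$$
By symmetry of $H$, $h_i=\gamma_i-\gamma_{i+1}$ with $\gamma=H^{-1}\mathbf 1_i$. The maximum principle gives $0\le\gamma_j\le\gamma_i$, and $\gamma_i\ge1/H_{ii}\ge L^{-3}$. Row $i+1$ of the equation for $\gamma$ gives $\gamma_{i+1}\le4\gamma_i/(4+L^{-7})$. Hence $h_i\ge L^{-11}$, and likewise $h_{i+1}\le-L^{-11}$.

As $\kappa_i$ varies, $p_i$ and $p_i'$ therefore slide monotonically along a fixed line, at speed at least $L^{-11}$. A line meets the $\theta$-neighbourhood of a unit circle in length at most $C\sqrt\theta$. Take $\theta=L^{-100}$ and choose $\kappa$ uniformly at random. The probability that some $p_i$ or $p_i'$ is within $\theta$ of the unit circle about some liar is at most $CmKL^{41}\sqrt\theta<1$. Fix a $\kappa$ for which this does not happen.

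*Step 2: light nodes.* List the points $x_i,p_i,p_i'$ in cyclic order as *nodes* $z_j^0$, $1\le j\le3m$, and from now on write $S_j=S(z_j^0)$. Put $\varepsilon=L^{-300}$. The weight $\omega_j$ is $\mu_i$ at the *anchor* $x_i$, and $\varepsilon$ at the other, *light*, nodes.

Each edge has become two *short links* of length $1$ and one *long link* of length between $1.3$ and $1.7$. For a link on edge $i$, let $\lambda_j^0$ be $\kappa_i|x_{i+1}-x_i|$ divided by the length of the link, so that $2.1<\lambda^0_j<3.9$. The balance equations
$$
\omega_jF_{S_j}(z_j)+\lambda_j(z_{j+1}-z_j)+\lambda_{j-1}(z_{j-1}-z_j)=0\tag{7}
$$
hold for $(z^0,\lambda^0)$ if $\varepsilon$ is replaced by $0$.

Let $z$ minimise
$$
V_\varepsilon(z)=-\sum_j\omega_jU_{S_j}(z_j)+\frac12\sum_{\text{long}}\lambda_j^0|z_{j+1}-z_j|^2,
$$
subject to each short link having length at most $1+\varepsilon/(2\mu)$, where $\mu$ is the weight of its anchor. By projection, its nodes lie in $\Omega$. To locate $z$, consider the quadratic
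$$
\mathcal L=V_0+\frac12\sum_{\text{short}}\lambda_j^0\big(|z_{j+1}-z_j|^2-1\big).
$$
It is minimal at $z^0$. Its Hessian is at least $cL^{-7}$, because every light node is adjacent to an anchor. We have $V_\varepsilon(z)\le V_\varepsilon(z^0)$, and $|V_\varepsilon-V_0|\le L^7\varepsilon$ on $\Omega^{3m}$. The constraints bound the sum in $\mathcal L$ above by $L^9\varepsilon$. So $\mathcal L(z)-\mathcal L(z^0)\le L^{10}\varepsilon$, and $|z-z^0|\le L^{-140}$.

The problem is convex and $z^0$ is strictly feasible. Hence (7) holds at $z$, with $\lambda_j=\lambda_j^0$ on long links and with Lagrange multipliers $\lambda_j$ on short links. The equation at a light node shows that each multiplier is $\lambda_j^0+o(1)$. Thus $2<\lambda_j<4$ for all $j$. In particular all constraints are active, and each short link has length exactly $1+\varepsilon/(2\mu)$.

*Step 3: rounding.* Put
$$
\nu_j=\frac{\omega_j\omega_{j+1}}{\omega_j+\omega_{j+1}}\in[\varepsilon/2,\varepsilon],\qquad m_j=\lceil\lambda_j/\nu_j\rceil,\qquad\lambda_j'=m_j\nu_j\in[\lambda_j,\lambda_j+\varepsilon].
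$$
Let $z'$ solve (7) with coefficients $\lambda'$. Its nodes lie in $\Omega$, as in Step 1. The same Hessian bound shows that $w=z'-z$ has norm at most $L^{10}\varepsilon$.

We need a better bound on the change in each link. Put
$$
T_j=\lambda_j'(w_{j+1}-w_j)+\varphi_j,\qquad\varphi_j=(\lambda_j'-\lambda_j)(z_{j+1}-z_j),\qquad|\varphi_j|\le2\varepsilon .
$$
Subtracting the two versions of (7) gives $T_j-T_{j-1}=\omega_j|S_j|w_j$. For a unit vector $\tau$, choose $j$ maximising $T_j\cdot\tau$. Then $w_j\cdot\tau\ge0\ge w_{j+1}\cdot\tau$, so $T_j\cdot\tau\le2\varepsilon$. It follows that $|T_j|\le2\varepsilon$, and so $|w_{j+1}-w_j|\le2\varepsilon$, for every $j$. Since $\mu\le1/100$, each short link of $z'$ has length in
$$
[\,1+48\varepsilon,\ 1+\varepsilon/\mu-48\varepsilon\,].\tag{8}
$$

Define the *bridge point* of link $j$ by $\zeta_j'=\beta_j(z')$, where
$$
\beta_j(z)=\frac{\omega_jz_j+\omega_{j+1}z_{j+1}}{\omega_j+\omega_{j+1}} .
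$$
It is within $1-\varepsilon$ of both ends of its link. For a long link it is the midpoint. For a short link, the larger distance is the length divided by $1+\varepsilon/\mu$, and (8) applies.

All links are longer than $1+\varepsilon$. Moreover, any point of a link is more than $1+\varepsilon$ from every node other than the two ends. To see this, suppose first that both lie on a path of at most $J+2$ edges of the polygon. By (T2), the link vectors on this path have pairwise positive inner products, and a whole link lies between the two points. If there is no such path, (T3) puts them more than $6$ apart.

*Step 4: the population.* Put $M=(N-\sum_jm_j)/\sum_j\omega_j$. Choose integers $M_j$ with $|M_j-M\omega_j|\le1$ and $\sum_j(M_j+m_j)=N$. Consider states in which $M_j$ agents share an opinion $z_j$ and $m_j$ agents share an opinion $\zeta_j$. Let $(z,\zeta)$ now range over the closed ball $\mathcal B$ of radius $\varepsilon/4$ about $(z',\zeta')$.

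On $\mathcal B$, the group at node $j$ hears precisely the liars in $S_j$, since $z_j$ is within $\theta/2$ of $z_j^0$. By Step 3, the only other groups it hears are those at its two bridge points. Consequently
$$
E=\text{const}+M\widetilde E+\mathcal R,
$$
where
$$
\widetilde E=\sum_j\omega_jU_{S_j}(z_j)-\frac12\sum_j\lambda_j'|z_{j+1}-z_j|^2-\frac12\sum_jm_j(\omega_j+\omega_{j+1})\,|\zeta_j-\beta_j(z)|^2 .
$$
Here we used the identity
$$
\omega_j|\zeta_j-z_j|^2+\omega_{j+1}|\zeta_j-z_{j+1}|^2=\nu_j|z_{j+1}-z_j|^2+(\omega_j+\omega_{j+1})|\zeta_j-\beta_j(z)|^2 .
$$
The remainder $\mathcal R$ collects the bridge–liar terms, the bridge–bridge terms and the rounding of the $M_j$. As $m_j\le9/\varepsilon$, we have $|\mathcal R|\le L^{C_2}$, with $C_2$ absolute and in particular independent of $N$.

The concave quadratic $\widetilde E$ is maximal at $(z',\zeta')$. By the Hessian bound in Step 2, it is smaller on $\partial\mathcal B$ by at least $L^{-C_3}$, with $C_3$ absolute. If $N\ge L^C$ with $C$ large, then $M>2L^{C_2+C_3}$ and every $M_j$ is positive. Every maximiser of $E$ on $\mathcal B$ is then interior. Projection onto $\Omega$ preserves $\mathcal B$ and does not lower $E$, so we may choose a maximiser with all opinions in $\Omega$.

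Let $\Gamma$ be the set of pairs at distance less than $1$ in this state. Since $E_\Gamma\le E$, with equality here, the gradient of $E_\Gamma$ with respect to each group's position vanishes. This gradient is the size of the group times the common velocity of its members. The state is therefore stationary. Its nodes are more than $1$ apart, so it is not a consensus, which is a contradiction. ∎

**Remark 6.5.** The ring is stable. No two groups, and no group and liar, are at distance exactly $1$: otherwise, adding those pairs to $\Gamma$ would give a second quadratic touching $E$ from below, with non-zero gradient. Near the ring, (2) is thus an affine system with a symmetric matrix. This matrix is negative definite, because the population is connected and hears a liar. The ring therefore attracts an open set of initial states.

## 7 Conclusion

The liar of [1] can work alone because the lies are allowed to vary. Under the sharp bounded confidence kernel on the line, exact consistency raises the number of liars needed against all initial states to order $R^{-2}$. In the plane, a fixed number of truth-tellers can be drained through a network of order $R^{-2}\log(1/R)$ liars. A polynomially large population can catch on any such network, and needs order $R^{-3}$.

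Several questions remain open. We have not found the sharp constant in Theorem 4.1. The exponent $C$ in Theorem 6.4 is large, and we do not know where the planar transition occurs; Theorem 5.5 shows that order $R^{-3}$ requires $N\ge cR^{-1}/\log(1/R)$. We have not treated three or more dimensions. Finally, our lower bounds use the jump of the kernel at distance $R$, so they do not cover the smoothed kernel of [1, Section 5.2].

## Appendix: Existence of solutions

Fix a state. Consider the sets $\Gamma$ that contain all pairs at distance less than $1$ and none at distance greater than $1$. Choose one for which $v=\nabla E_\Gamma$ has the largest norm.

For a pair at distance exactly $1$, let $\xi\ne0$ be the gradient of its term $q$. If the pair is in $\Gamma$, then $|v|\ge|v-\xi|$, so $v\cdot\xi>0$. If it is not, then $|v|\ge|v+\xi|$, so $v\cdot\xi<0$. Along the affine flow $\dot x=\nabla E_\Gamma$, the pairs at distance less than $1$ are therefore exactly those in $\Gamma$ for small positive times. This flow solves (2).

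Speeds are bounded, so a solution on a bounded time interval has a limit and can be continued. Hence solutions exist for all time. Finally, an agent that is extreme in a coordinate, and lies beyond $\Omega$ in that coordinate, is not pulled outward by anyone. So every solution that starts in $\Omega^N$ stays there.
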